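# Lotteries with Few Stakeholder Violations Are Hard to Find Even Near Unanimity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker chooses a lottery over $m$ alternatives, and each of $n$ agents accepts it if its expected utility reaches the agent's threshold. Teh and Goldberg (2026) proved that minimizing the number of rejections is APX-hard, and left open whether a much stronger bound holds. We show that it is NP-hard to tell whether almost everyone can be satisfied or almost no one can.

Fix $\varepsilon>0$ and suppose that some lottery has at most $n/2^{(\log n)^{1-\varepsilon}}$ rejections. It is NP-hard to satisfy more than $\varepsilon n$ agents when utilities are binary, and more than $n^\varepsilon$ agents when utilities take three values. Neither statement is possible for unconstrained linear inequalities, half of which can always be satisfied. With binary utilities and only $n^\varepsilon$ rejections at the optimum, it is still NP-hard to satisfy more than $(1/2+\varepsilon)n$ agents. A rounding algorithm shows that the constant $1/2$ is optimal for the thresholds we use, and that the $n^\varepsilon$ bound for three values does not extend to binary utilities.

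## 1 Introduction

Suppose that a translation service has two models. One is correct on 90% of legal texts and 70% of medical texts, and for the other these rates are reversed. A law firm and a clinic that each require 80% are both satisfied by an even split of the traffic. If a second law firm requires 85%, someone must be disappointed, although two of the three customers can still be served. With thousands of customers and models, one might hope that such conflicts stay manageable as long as a few customers cause all of them.

Teh and Goldberg [24] formalized this task as **Min-Viol**: find a lottery that as few agents as possible reject. Write $\mathrm{OPT}$ for the minimum number of rejections. A linear program solves the problem when $\mathrm{OPT}=0$. Their Theorem 3.1 shows that it is APX-hard in general, even with known binary utilities, which leaves room for a constant-factor approximation. This paper asks: *if nearly all agents can be satisfied together, how many can an efficient algorithm satisfy?*

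### 1.1 Our Results

**Near-unanimity is indistinguishable from near-universal rejection.** With binary utilities, it is NP-hard to distinguish $\mathrm{OPT}\le n/2^{(\log n)^{1-\varepsilon}}$ from $\mathrm{OPT}\ge(1-\varepsilon)n$ (Theorem 3.1(a)). The trivial additive error $n$ therefore cannot be improved by any constant factor. With three utility values, the second case becomes $\mathrm{OPT}\ge n-n^\varepsilon$ (Theorem 3.1(b)).

**Very few objectors already cost half of the population.** With binary utilities, it is NP-hard to distinguish $\mathrm{OPT}\le n^\varepsilon$ from $\mathrm{OPT}\ge(1/2-\varepsilon)n$ (Theorem 3.1(c)). This excludes approximation ratios $n^{1-\varepsilon}$ and $m^{1-\varepsilon}$, and both exponents are optimal.

**Rounding limits any further strengthening.** With binary utilities and $1\le\mathrm{OPT}\le n/64$, one can efficiently satisfy $\Omega(n\log(n/\mathrm{OPT})/\log n)$ agents. If all thresholds lie in $[\theta,1-\theta]$ and $\mathrm{OPT}=o(\theta n)$, one can satisfy $(1/2-o(1))n$ agents (Theorem 4.1).

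### 1.2 Related Work

**Acceptable lotteries.** Choo, Goldberg, and Teh [4] introduced the model and proved NP-hardness. The strongest previous bound for lotteries that we know is the APX-hardness in [24]. That paper asks whether the much stronger hardness of general linear systems carries over.

**Linear systems and halfspaces.** Minimizing the number of violated linear relations is hard within $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms [3, 2]. For learning halfspaces, it is NP-hard to distinguish error $\varepsilon$ from error $1/2-\varepsilon$, for constant $\varepsilon$ [12, 14]. Part (c) reaches the same $1/2$ from an error rate of $n^{-1+\varepsilon}$. Without mandatory constraints, half of any system of nontrivial inequalities can be satisfied [1], so parts (a) and (b) must use the simplex. Strong hardness of maximization under general mandatory constraints is also proved in [1].

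**Sparse vectors.** Building on a 2026 result of OpenAI, Song [23] proved $n^{1-\varepsilon}$-hardness for the binary nearest codeword problem. Hair and Sahai [16] obtained this factor for minimum distance over every field, including $\mathbb R$. A nearly linear gap for sparsity is thus known, and we do not claim it as a contribution. We prove the version we need, with nonnegative unknowns and $0/1$ equations, in Lemma 3.5. Our contribution concerns the location of the gap for lotteries.

**Techniques.** Using satisfying local assignments as objects of a reduction goes back to [11], and amplification by dispersers to [25, 26]. The list argument in Lemma 3.3 follows [9]. Combining logarithmically many scales is familiar from unique coverage [5]. Lemma 3.5 uses consistent marginals as in [22, 8, 16], and the local consistency notion of [21].

## 2 Preliminaries

**Agents.** A lottery is a probability vector $\mathbf x\in\mathbb R^m_{\ge0}$. Agent $i\in[n]$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$. It accepts $\mathbf x$ if $U_i(\mathbf x):=\langle u_i,\mathbf x\rangle\ge\tau_i$. An agent with binary utilities *approves* the alternatives of utility $1$. For a vector $y$ and a set $R$ of coordinates, let $y(R):=\sum_{j\in R}y_j$.

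**Objective.** We write $\mathrm{viol}(\mathbf x)$ for the number of rejecting agents, so $\mathrm{OPT}=\min_{\mathbf x}\mathrm{viol}(\mathbf x)$.

**Conventions.** All utilities and thresholds are given as input, so our hardness results also bind algorithms that use membership queries. Every agent we construct has minimum utility $0$ and maximum utility $1$, and is normalized and nondegenerate in the sense of [24]. Reductions are deterministic and run in polynomial time, and their inputs are assumed sufficiently large. Logarithms are to base $2$.

## 3 Hardness of Approximating Min-Viol

**Theorem 3.1.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the two cases in each of the following.*

- *(a) $\mathrm{OPT}\le n/2^{(\log n)^{1-\varepsilon}}$ and $\mathrm{OPT}\ge(1-\varepsilon)n$, with binary utilities.*
- *(b) $\mathrm{OPT}\le n/2^{(\log n)^{1-\varepsilon}}$ and $\mathrm{OPT}\ge n-n^\varepsilon$, with utilities taking three values.*
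- *(c) $\mathrm{OPT}\le n^\varepsilon$ and $\mathrm{OPT}\ge(1/2-\varepsilon)n$, with binary utilities, $m\le n$, and all thresholds in $[n^{-\varepsilon},1-n^{-\varepsilon}]$.*

Applying (a) and (c) with $\varepsilon/2$ gives the following.

**Corollary 3.2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for binary utilities guarantees either of the bounds*
$$\mathrm{viol}\le 2^{(\log n)^{1-\varepsilon}}\mathrm{OPT}+(1-\varepsilon)n,\qquad \mathrm{viol}\le \max\{m,n\}^{1-\varepsilon}\,\mathrm{OPT}+(1/2-\varepsilon)n.$$

Ratio $n$ is achieved by testing whether $\mathrm{OPT}=0$. Ratio $m$ is achieved by repeatedly discarding a minimal infeasible set of agents, which has at most $m$ members by Helly's theorem (cf. [2, 24]).

### 3.1 Almost Every Agent Rejects

Parts (a) and (b) start from a biclique-type gap. A *veto system* of order $B=2^k$ consists of disjoint nonempty *blocks* $O_1,\dots,O_B$ of *options*, together with *veto sets* $T_1,\dots,T_B\subseteq O:=\bigcup_bO_b$.

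**Lemma 3.3.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish the following cases for a veto system.*

- *Yes: one option can be chosen from each block so that at most $B/2^{(\log B)^{1-\delta}}$ veto sets contain a chosen option.*
- *No: there are no $I,J\subseteq[B]$ of size at least $B^\delta$ such that every block in $I$ has an option outside $\bigcup_{j\in J}T_j$.*

*This holds even if $T_b$ and $O_b\setminus T_b$ are nonempty for all $b$.*

*Proof idea.* An option satisfies a bundle of PCP constraints, and a veto set bans some values of some variables. Any $B^\delta$ veto sets leave few values per variable on average. Any $B^\delta$ blocks involve more constraints than these values can satisfy. The full proof is in Appendix B.1.

For part (b), agent $b$ asks for probability on $O_b$ and heavily penalizes $T_b$. Binary utilities cannot express this penalty. A veto can only remove a small amount $\gamma$ of probability, and a fluctuation may make up for the loss. The next lemma shows that fluctuations can do so at only $O(\log(1/\gamma))$ scales in total.

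**Lemma 3.4.** *Let $\gamma\in(0,1/2]$, and let $p_1,\dots,p_B\ge0$ have sum at most $1-\gamma$. For $\ell\in[k]$, let $Q_\ell\subseteq[B]$ be a random set containing each element with probability $2^{-\ell}$ and each pair with probability at most $4^{-\ell}$. Then*
$$\sum_{\ell=1}^k\Pr\big[p(Q_\ell)\ge2^{-\ell}\big]\le15\lceil\log(1/\gamma)\rceil.$$

*Proof idea.* Large weights are usually missed, which increases the deficit that the small weights must overcome. We choose the cutoff between large and small according to this deficit. The success probability is then controlled by the relative growth of the deficit, which telescopes. The full proof is in Appendix B.2.

We use $\log B$ scales and $\gamma\approx B^{-\delta}$, so only an $O(\delta)$ fraction of the agents can accept. Appendices B.3 and B.4 complete parts (a) and (b).

### 3.2 Very Few Agents Need to Reject

A *unit equation* has the form $y(R)=c$ with $c\in\{0,1\}$.

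**Lemma 3.5.** *For every fixed integer $k\ge1$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to integers $q\ge|\varphi|$ and $V\le q^{26}$ and a list of $E\ge q^k$ unit equations in at most $E$ unknowns, where $E$ is a perfect square, with the following properties.*

- *If $\varphi$ is satisfiable, some $0/1$ vector with exactly $V$ ones violates at most $V$ equations.*
- *Otherwise, every nonnegative vector violates at least $q^{-78}E$ equations.*

*Proof idea.* The unknowns describe local distributions of hash values of the prefixes of an assignment. If the supports are small, induction on the prefix length finds a hash value that determines a satisfying assignment. Conditioning $k$ times raises the resulting support bound to the $k$th power, while the overhead is paid only once. The full proof is in Appendix C.1.

For part (c), we add up equations from disjoint copies of this system, which keeps all coefficients in $\{0,1\}$. In the unsatisfiable case almost every sum fails, by anticoncentration. Each sum becomes two agents, one of whom rejects if the sum fails (Appendix C.2).

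## 4 A Rounding Algorithm for Binary Utilities

Consider the linear program
$$\text{minimize }\sum_i d_i\quad\text{subject to}\quad U_i(\mathbf w)\ge\tau_i(1-d_i),\quad d_i\ge0\quad(i\in[n]),\quad \mathbf w\text{ a lottery}.\tag{1}$$
Its value is at most $\mathrm{OPT}$. Unlike the penalty program in [24], it measures each shortfall relative to the agent's threshold.

**Theorem 4.1.** *There is a randomized polynomial-time algorithm with the following guarantees when utilities are binary and (1) has value at most $v$, where $v\ge1$.*

- *(a) If all thresholds lie in $[\theta,1-\theta]$ and $v\le\theta n$, the expected number of rejections is at most $n/2+O\big(n(v/(\theta n))^{1/3}\big)$.*
- *(b) If $v\le n/64$, the expected number of acceptances is $\Omega\big(n\log(n/v)/\log n\big)$.*

*Proof idea.* Replace $\mathbf w$ by the empirical distribution of $s$ draws from it, and try every scale of $s$. At a suitable scale, the sampling noise exceeds the agent's shortfall. The full proof is in Appendix D.

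**Consequences for Theorem 3.1.** A small value of (1) certifies that these lotteries exist. Hence, unless $\mathrm P=\mathrm{NP}$:

- the first bound in Theorem 3.1(a) cannot become $n^{1-c}$ with $c>0$ independent of $\varepsilon$;
- Theorem 3.1(b) does not hold for binary utilities;
- the constant $1/2$ in Theorem 3.1(c) cannot be increased for the stated range of thresholds.

## 5 Conclusion

Min-Viol admits neither an $n^{1-\varepsilon}$-approximation nor additive error $(1-\varepsilon)n$ unless $\mathrm P=\mathrm{NP}$, even with binary utilities. In particular, when $m$ is unbounded, no polynomial-time algorithm attains the additive sampling guarantee of [24, Theorem 5.1] unless $\mathrm{NP}\subseteq\mathrm{BPP}$, however many agents it queries.

**Limitations and extensions.** For general utilities, we do not know whether $\mathrm{OPT}\le n^\varepsilon$ is hard to distinguish from $\mathrm{OPT}\ge(1-\varepsilon)n$. For binary utilities with $\mathrm{OPT}$ a small constant fraction of $n$, a gap remains between the $\Omega(n/\log n)$ acceptances of Theorem 4.1 and the $\varepsilon n$ of Theorem 3.1(a).

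## A Results Used in the Proofs

All objects below can be constructed in deterministic polynomial time in our parameter ranges.

**Fact A.1 (PCPs; [6], see [7, Theorem 1.5]).** Fix $\beta\in(0,1)$ and let $s=2^{-(\log\nu)^\beta}$. A 3-CNF formula of size $\nu$ reduces to a list of $\mathrm{poly}(\nu)$ constraints of constant arity over an alphabet of size $s^{-O(1)}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise, at most an $s$ fraction can.

**Fact A.2 (Dispersers; [26, Theorem 1.9]).** For each $\delta>0$ there is $C$ with the following property. Let $M\ge2$, let $B_0\ge M^C$ be a power of two, and let $\rho\in(0,1/4]$. There are sets $\Gamma(i)\subseteq[M]$, $i\in[B_0]$, of size $O(1+\log B_0/\log(1/\rho))$, such that the sets of any $B_0^\delta$ indices cover at least $\rho M$ elements.

(The cited disperser has a range of size $B_0^{\Omega(1)}\ge M$. Use coverage $2\rho$ and reduce modulo $M$.)

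**Fact A.3 (Extractors; [15, Theorem 1.5]).** Let $q$ be a power of two with $q^2\le2^\nu$. There are $\nu^{O(1)}$ functions $\{0,1\}^\nu\to[q]$, with circuits of size $\nu^{O(1)}$, that together take at least $q/2$ values on every set of $q^2$ strings. The exponents are absolute constants.

(Take one function per seed, with min-entropy $2\log q$ and error $1/2$.)

**Fact A.4 (Codes; [19]).** There is $c_0>0$ such that, for every $M$, some list $\mathcal A_M$ of between $M$ and $O(M)$ subsets of $[M]$ has the following property. Every nonzero $z\in\mathbb R^M$ has $z(A)\ne0$ for at least a $c_0$ fraction of the $A\in\mathcal A_M$.

(Take the parities defining a binary linear code of dimension $M$ and relative distance $c_0$. After deleting less than a $c_0$ fraction of them, the rest have rank $M$ modulo $2$, and hence over $\mathbb R$.)

**Fact A.5 (Expanders; [17], see [18, Section 8]).** For every perfect square $E$ and $\gamma\in(0,1/2)$, there is a $D$-regular multigraph on $E$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\gamma$. Here $D$ is a power of two with $\gamma^{-2}\le D\le\gamma^{-O(1)}$.

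(Take a power of the 8-regular Gabber–Galil graph.)

**Fact A.6 (Anticoncentration; [10, 13]).** If a list of reals has at least $u$ nonzero entries, a uniformly random subset sum equals any given value with probability at most $u^{-1/2}$. Also, $\Pr[\mathrm{Bin}(s,\tau)\ge s\tau]>1/4$ whenever $s\tau>1$.

## B Omitted Proofs from Section 3.1

### B.1 Proof of Lemma 3.3

Apply Fact A.1 with $\beta=1-\delta/2$ to obtain constraints $\Psi$ of arity $q$ over an alphabet $\Sigma$. Put
$$L=s^{-1/(2q)},\qquad \rho=2\big(q/\sqrt L+\sqrt s\big)=s^{\Theta(1)}.$$
By adding symbols that satisfy no constraint, assume that $|\Sigma|\ge L$ is a power of two. Identify $\Sigma$ with a cyclic group.

**Probes.** A *probe* consists of a constraint, one of its $q$ positions, and a symbol. Let $P$ be the set of probes. Fix a prime $p\in[|P|,2|P|]$ and a surjection $\mathbb F_p\to P$. A *seed* $(a,a')\in\mathbb F_p^2$ generates the images of $ar+a'$ for $r=1,\dots,d$, where $d=\lceil10|\Sigma|/\sqrt L\rceil\le p$.

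For a uniform seed, these $d$ field elements are uniform and pairwise independent. A set of probes of density at least $\sqrt L/|\Sigma|$ has a preimage of at least half that density. By Chebyshev's inequality,
$$\text{at most }1/5\text{ of the seeds generate no probe in such a set.}\tag{2}$$

**Construction.** Let $B_0=\nu^{\Theta(1)}$ be a sufficiently large power of two. Apply Fact A.2 twice with exponent $\delta/2$. This gives sets $\Gamma_1(i)\subseteq\Psi$ with coverage $\rho$, and sets $\Gamma_2(i)\subseteq\mathbb F_p^2$ with coverage $1/4$. Blocks and veto sets are indexed by $(i,c)\in[B_0]\times\Sigma$, so $B=B_0|\Sigma|$.

Block $(i,c)$ has one option for each assignment to the variables of $\Gamma_1(i)$ that satisfies all constraints in $\Gamma_1(i)$. It has at most $|\Sigma|^{q|\Gamma_1(i)|}=B_0^{O(1)}$ options, because $\log|\Sigma|=O(\log(1/\rho))$.

For each probe generated by a seed in $\Gamma_2(i)$, with variable $z$ at its position and symbol $\sigma$, index $(i,c)$ *bans* the value $\sigma+c$ for $z$. The set $T_{(i,c)}$ consists of all options, in any block, that use a value banned by $(i,c)$.

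Finally, add to each block $b$ a spare option lying in every veto set except $T_b$. This gives the nonemptiness conditions. A spare option cannot avoid two veto sets, so it plays no role in the No case.

**Yes case.** Choose the restrictions of an assignment satisfying $\Psi$. A given probe bans the assigned value of its variable for exactly one shift $c$. The fraction of veto sets containing a chosen option is therefore at most
$$\frac{d\max_i|\Gamma_2(i)|}{|\Sigma|}=O\Big(\frac{\log B}{\sqrt L}\Big)\le2^{-(\log B)^{1-\delta}}.$$

**No case.** Suppose that $I$ and $J$ exist. Since $B^\delta\ge|\Sigma|B_0^{\delta/2}$, at least $B_0^{\delta/2}$ indices in $J$ have the same shift. Their seeds form at least a quarter of $\mathbb F_p^2$. By (2), they generate all but a $\sqrt L/|\Sigma|$ fraction of the probes.

Let $\Lambda_z$ be the set of values for $z$ that no index in $J$ bans. The average of $|\Lambda_z|$ over all positions of all constraints is then at most $\sqrt L$. Call a constraint *open* if values from these lists can satisfy it.

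By Markov's inequality, at most a $q/\sqrt L$ fraction of the constraints involve a list longer than $L$. Choosing a uniform value from each nonempty list satisfies every other open constraint with probability at least $L^{-q}$. Those other open constraints thus form at most an $L^qs=\sqrt s$ fraction. In total, at most a $\rho/2$ fraction of $\Psi$ is open.

However, $I$ has at least $B_0^{\delta/2}$ distinct first coordinates, so its blocks involve at least a $\rho$ fraction of $\Psi$. All these constraints are open, a contradiction. $\square$

### B.2 Proof of Lemma 3.4

Let $g=\lceil\log(1/\gamma)\rceil$. For integers $j\ge0$ and $i\ge1$, define
$$D_j=\gamma+\sum_{b:\,p_b>2^{-j}}p_b,\qquad w_i=D_i-D_{i-1}.$$
The sequence $D_j$ is nondecreasing and lies in $[\gamma,1]$, and $w_i$ is the sum of the weights in $(2^{-i},2^{1-i}]$. Moreover,
$$\sum_i\frac{w_i}{D_i}\le\sum_i\ln\frac{D_i}{D_{i-1}}\le g.\tag{3}$$

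**Matching cutoffs to scales.** Put $\ell(j)=j+\lfloor\log D_j\rfloor$. This function is strictly increasing, and $j-g\le\ell(j)\le j$. The values $\ell(j)$ with $g<j\le k$ therefore lie in $[k]$ and miss at most $g$ of its elements.

Fix such a $j$, and write $Q=Q_{\ell(j)}$ and $\tau=2^{-\ell(j)}$. Then $2^{-j}/D_j\le\tau\le2^{1-j}/D_j$.

The probability that $Q$ contains a weight above $2^{-j}$ is at most $\tau\sum_{i\le j}2^iw_i$. The other weights sum to at most $1-D_j$. Their contribution to $p(Q)$ has mean at most $\tau(1-D_j)$. Since the covariances are nonpositive, its variance is at most $\tau\sum_{i>j}2^{1-i}w_i$. Chebyshev's inequality gives
$$\Pr[p(Q)\ge\tau]\le\tau\sum_{i\le j}2^iw_i+\frac1{\tau D_j^2}\sum_{i>j}2^{1-i}w_i\le\frac2{D_j}\sum_i2^{-|i-j|}w_i.\tag{4}$$

**Summing over cutoffs.** Call $j$ *bad* if $D_i>2^{(i-j)/2}D_j$ for some $i>j$. Take the smallest bad $j$ and such an $i$, then the smallest bad index that is at least $i$, and so on. The resulting intervals $[j,i)$ are disjoint and cover the bad indices. Since $D$ grows by a total factor of at most $2^g$, their lengths sum to at most $2g$.

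If $j$ is not bad, then $1/D_j\le2^{|i-j|/2}/D_i$ for every $i$. By (3), the sum of (4) over these $j$ is at most
$$2\sum_i\frac{w_i}{D_i}\sum_{j\in\mathbb Z}2^{-|i-j|/2}\le12g.$$
Each of the at most $3g$ remaining scales contributes at most $1$. $\square$

### B.3 Proof of Theorem 3.1(a)

Take a veto system from Lemma 3.3 with a small constant $\delta<\varepsilon$, and identify its blocks with the field $\mathbb F_B$. The alternatives are the options. For each $\ell\in[k]$, fix a set $H_\ell\subseteq\mathbb F_B$ of size $2^{-\ell}B$.

Create one agent for every $j\in[B]$, $\ell\in[k]$, and $a,a'\in\mathbb F_B$ with $a\neq0$. It has threshold $2^{-\ell}$ and approves the options outside $T_j$ in the blocks of $Q_\ell=aH_\ell+a'$. The affine group is 2-transitive, so for uniform $(a,a')$ the sets $Q_\ell$ satisfy the hypotheses of Lemma 3.4.

**Yes case.** Put probability $1/B$ on each chosen option. An agent whose veto set contains no chosen option has utility exactly $2^{-\ell}$. Hence at most a $2^{-(\log B)^{1-\delta}}$ fraction of the agents reject.

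**No case.** Fix a lottery $\mathbf x$, and let $K=\lceil B^\delta\rceil$ and $\gamma=1/(4K)$. Call a block *heavy* if its probability exceeds $1/(2K^2)$. Set $p^j_b=0$ if $b$ is heavy, and $p^j_b=\mathbf x(O_b\setminus T_j)$ otherwise.

We claim that fewer than $2K$ indices $j$ have $\sum_bp^j_b>1-\gamma$. Draw $K$ options independently from $\mathbf x$. For any such $j$, the probability that some draw lies in $T_j$ or in a heavy block is at most $K\gamma=1/4$. The probability that two draws lie in the same non-heavy block is at most $\binom K2/(2K^2)\le1/4$. With probability at least $1/2$, the draws therefore occupy $K$ distinct blocks and avoid $T_j$. If there were $2K$ such indices, one outcome would do this for $K$ of them at once, contradicting the No case.

Fix any other $j$. An agent with this index accepts only if $Q_\ell$ contains one of the at most $2K^2$ heavy blocks, or $p^j(Q_\ell)\ge2^{-\ell}$. By Lemma 3.4, the acceptance probabilities over $(a,a')$, summed over $\ell$, are at most
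$$\sum_\ell\min\{1,2K^22^{-\ell}\}+15\lceil\log(4K)\rceil=O(\log K).$$
The fraction of accepting agents is thus at most $2K/B+O(\log K)/k=O(\delta)$, with an absolute implied constant. Choose $\delta$ so that this is at most $\varepsilon/2$.

**Nondegeneracy.** No agent approves every option. Agents who approve nothing reject every lottery. If they form a majority, we are in the No case, and we output a fixed large instance in which each agent accepts only its own pure lottery. Otherwise we delete them, which at most doubles the two fractions above. Since $n\le B^4$ and $\delta<\varepsilon$, both bounds follow. $\square$

### B.4 Proof of Theorem 3.1(b)

Use Lemma 3.3 with $\delta=\varepsilon$. There are $n=B$ agents and $m=|O|$ alternatives. Agent $b$ gives score $-nm$ to $T_b$, score $1$ to $O_b\setminus T_b$, and score $0$ to the other options. It accepts if its expected score is at least $1/n$. Both extreme scores occur, so an affine rescaling gives normalized utilities in $\{0,\frac{nm}{nm+1},1\}$.

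In the Yes case, take the uniform lottery on the chosen options. Every agent whose veto set avoids them has expected score $1/n$ and accepts.

In the No case, let $I$ be the set of agents accepting a given lottery. Each $b\in I$ has an option $o_b\in O_b$ of probability at least $1/(nm)$. An agent $j$ with $o_b\in T_j$ has expected score at most $1-1=0$, so $j\notin I$. Taking $J=I$ shows that $|I|<n^\varepsilon$. $\square$

## C Omitted Proofs from Section 3.2

### C.1 Proof of Lemma 3.5

Let $\varphi$ have variables $z_1,\dots,z_\nu$, where $\nu\ge|\varphi|$ after adding unused variables. Let $q=\Theta(\nu^{c_1k})$ be a power of two, for a large absolute constant $c_1$. Let $p\in(\nu q^4,2\nu q^4]$ be prime. For each prefix length $i\in[\nu]$, consider two kinds of functions of $z_1,\dots,z_i$:

- the *fingerprints* $f_{i,r}=\sum_{j\le i}z_jr^j\in\mathbb F_p$, for $r\in\mathbb F_p$ (cf. [20]);
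- the *digits*, obtained by applying the functions of Fact A.3 to $z_1\cdots z_i0\cdots0$.

**A constraint system.** Start with the variables and clauses of $\varphi$. For each function above, take a circuit of fan-in two that computes its binary representation. Add a Boolean variable and a correctness constraint for every gate. Also add a variable for the function's value, tied to each output gate by a constraint on two variables. We call these value variables fingerprints and digits as well.

Every satisfying assignment of $\varphi$ extends to a solution of this system. By the choice of $c_1$, there are at most $q^{1/k}$ digits and at most $q^5$ variables, and every domain has size at most $q^5$.

A *consistent family* is a nonempty set $\mathcal F$ of assignments to at most five variables with three properties: no member violates a constraint contained in its variables; restrictions of members are members; and every member on at most four variables extends within $\mathcal F$ to any further variable.

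**Lemma C.1.** *If $\varphi$ is unsatisfiable, every consistent family contains at least $q/2$ assignments to single digits.*

*Proof.* All extensions below are within $\mathcal F$. Say that a member $\sigma$ on at most two variables *pins* $a\in\{0,1\}^i$ if, for every $j\le i$, each extension of $\sigma$ that assigns $z_j$ gives it the value $a_j$.

If $\sigma$ pins $a$, then each extension of $\sigma$ that assigns a gate or value variable for prefix length $i$ gives it its correct value on $a$. For gates, this follows by induction along the circuit. Restrict the extension to the variables of $\sigma$ and the gate, and then extend it to the gate's inputs. This uses at most five variables, and the inputs are correct by induction. For a value variable, argue in the same way with each output gate in turn.

If $q^2$ strings of one length are pinned, all their digit values therefore occur in $\mathcal F$, and Fact A.3 proves the lemma. Suppose instead that fewer than $q^2$ strings of each length are pinned. We construct variables $F_1,\dots,F_\nu$ such that every member on $\{F_i\}$ pins a string of length $i$.

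Take $F_1=z_1$. Given $F_i$, every member on $\{F_i,z_{i+1}\}$ pins a string of length $i+1$. Let $W$ be the set of these strings, so $|W|<q^2$. Two distinct strings have equal fingerprints for at most $\nu$ values of $r$. Since $p>\nu q^4$, some $f_{i+1,r}$ is injective on $W$. Let $F_{i+1}$ be this fingerprint.

Consider a member $F_{i+1}=t$ and any extension assigning some $z_j$ with $j\le i+1$. Restrict it to $\{F_{i+1},z_j\}$, and extend the result to $F_i$ and $z_{i+1}$. The values of these last two variables pin some $a\in W$. Hence $z_j=a_j$ and $t=f_{i+1,r}(a)$. By injectivity, $a$ depends only on $t$, so the member $F_{i+1}=t$ pins $a$. This completes the induction.

Now any member on $\{F_\nu\}$ pins a full assignment. It extends to the three variables of any clause, so this assignment satisfies $\varphi$, a contradiction. $\square$

**The equations.** A *view* is a sequence of $k$ digits followed by five arbitrary variables, with repetitions allowed. There are $V\le q^{26}$ views, and each has at most $M=q^{k+25}$ assignments. A *label* of a view is an assignment to its variables that violates no constraint among them. Introduce an unknown $y_{w,a}$ for each view $w$ and label $a$, and list the following unit equations.

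1. For each view $w$, list $M$ copies of $\sum_ay_{w,a}=1$.
2. For each pair of distinct views $w,w'$, number the assignments to their common variables by distinct elements of $[M]$. For each $A\in\mathcal A_M$, require total weight $1$ on the labels of $w$ whose restriction is in $A$ and the labels of $w'$ whose restriction is not in $A$.
3. For each unknown, list $y_{w,a}=0$.

Pad with equations $0=0$ up to the next perfect square $E$. Then $q^k\le E=O(V^2M)=O(q^{k+77})$.

**Satisfiable case.** Put weight $1$ on the label that a solution induces on each view. This violates only $V$ equations, all of type 3.

**Unsatisfiable case.** We show that every $y\ge0$ violates at least $(q/2)^k$ equations. For large $q$, this is at least $q^{-78}E$.

If an equation of type 1 fails, all $M$ copies fail. Otherwise, each view carries a probability distribution. The residual of an equation of type 2 is then the difference of two marginals, summed over $A$. If some two marginals differ, Fact A.4 gives at least $c_0M$ failures. We may thus assume that all views agree on their common variables.

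Call a partial assignment *live* if its variables lie in a view and it has positive marginal probability. Let $\kappa$ be a live assignment to at most $k$ digits. The assignments $\sigma$ on at most five variables that agree with $\kappa$ and make $\kappa\cup\sigma$ live form a consistent family, because the digits of $\kappa$ and any five variables lie in a common view. By Lemma C.1, at least $q/2$ pairs (digit, value) can be appended to $\kappa$ while keeping it live.

Starting from the empty assignment, we obtain at least $(q/2)^k$ live sequences of $k$ such pairs. Each gives a positive unknown in the view formed by its digits, in order, followed by five copies of $z_1$. Distinct sequences give distinct unknowns. Each positive unknown violates an equation of type 3. $\square$

### C.2 Proof of Theorem 3.1(c)

We first choose a large constant $t=t(\varepsilon)$ and then a large constant $k$. Take the system of Lemma 3.5, and let $\gamma=q^{-78}$. Place the graph of Fact A.5 on its $E$ equations, and index the edges at each vertex by $\mathbb F_D$. Note that $D\le q^{O(1)}$ with an exponent independent of $k$.

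Make a separate copy of all unknowns for each $(h,r)\in[t]\times\mathbb F_D$, and add two unknowns $y_0,y_0'$. These are the alternatives. Put $Y=tDV+2$, and associate with a lottery $\mathbf x$ the vector $y=Y\mathbf x$.

**Tests.** Choose an equation $e$ uniformly. Independently for each $h\in[t]$, choose uniform $a_h,a'_h\in\mathbb F_D$, a uniform set $A_h\in\mathcal A_D$ (viewed as a subset of $\mathbb F_D$), and a fair bit $\xi_h$. Let $e_{h,r}$ be the neighbor of $e$ with index $a_hr+a'_h$, written in copy $(h,r)$.

The *test* is the sum of the equation $y_0=1$ and all $e_{h,r}$ with $\xi_h=1$ and $r\in A_h$. The copies are disjoint, so it has the form $y(R)=c$, where $y_0\in R$, $y_0'\notin R$, and $1\le c\le Y-1$.

For each outcome of the random choices, create two agents. One approves $R$ with threshold $c/Y$, and the other approves its complement with threshold $1-c/Y$. Both accept if the test holds, and exactly one rejects if it fails. Hence $\mathrm{viol}(\mathbf x)$ is the number of failed tests, and
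$$n=2EZ,\qquad\text{where }Z=(2D^2|\mathcal A_D|)^t.$$
In particular, $m\le tDE+2\le n$. Also $YZ\le q^C$ for a constant $C$ depending only on $t$. Choosing $k\ge C/\varepsilon$ gives $YZ\le n^\varepsilon$, so the thresholds lie in the required interval.

**Satisfiable case.** Use the vector of Lemma 3.5 in every copy, and set $y_0=y_0'=1$. The total weight is $Y$. Each $e_{h,r}$ is uniformly distributed, so at most a $tDV/E$ fraction of the tests fail. Thus $\mathrm{OPT}\le tDVZ\le n^\varepsilon$.

**Unsatisfiable case.** Fix a lottery. In each copy, mark exactly $\lceil\gamma E\rceil$ violated equations, and let $\gamma'\ge\gamma$ be their density.

Fix $h$. For $r\ne r'$, the equations $e_{h,r}$ and $e_{h,r'}$ are distributed as the endpoints of a random walk of length two. The events that they are marked therefore have covariance at most $\gamma^2\gamma'$. By Chebyshev's inequality, the probability that no $e_{h,r}$ is marked is at most
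$$\frac{D\gamma'+D^2\gamma^2\gamma'}{(D\gamma')^2}\le2\gamma.$$
So, except with probability $2t\gamma$, the vector of residuals of $(e_{h,r})_r$ is nonzero for every $h$.

Condition on such a choice of $e$ and of all $a_h,a'_h$. By Fact A.4, the sums of these residuals over the sets $A_h$ are independently nonzero with probability at least $c_0$ each. Except with probability $4/(c_0t)$, at least $c_0t/2$ of them are nonzero. In that event, Fact A.6 shows that the bits $\xi_h$ select a total of $1-y_0$ with probability at most $\sqrt{2/(c_0t)}$.

The test therefore holds with probability at most
$$2t\gamma+\frac4{c_0t}+\sqrt{\frac2{c_0t}}\le2\varepsilon$$
for large $t$ and sufficiently large inputs. Hence $\mathrm{OPT}\ge(1-2\varepsilon)n/2$. $\square$

## D Proof of Theorem 4.1

Solve (1). By Carathéodory's theorem, we may assume that $\mathbf w$ uses at most $n+1$ alternatives. For each power of two $s\le n^2$, let $\mathbf x_s$ be the empirical distribution of $s$ independent draws from $\mathbf w$. Return the best of $\mathbf w$, the uniform lottery on its support, and the lotteries $\mathbf x_s$.

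Since utilities are binary, $sU_i(\mathbf x_s)$ is binomial with success probability $U_i(\mathbf w)\ge\tau_i-\tau_id_i$. Coupling the draws one at a time gives
$$\Pr[i\text{ accepts }\mathbf x_s]\ge\Pr[\mathrm{Bin}(s,\tau_i)\ge s\tau_i]-s\tau_id_i.\tag{5}$$

**Part (a).** By the Berry–Esseen theorem, the first term on the right of (5) is at least $1/2-O((s\theta)^{-1/2})$. Summing over agents gives
$$\mathbb E[\mathrm{viol}(\mathbf x_s)]\le n/2+O\big(n(s\theta)^{-1/2}\big)+sv.$$
Take $s$ within a factor of two of $(n/v)^{2/3}\theta^{-1/3}$, a number in $[1,n]$.

**Part (b).** At least $n/2$ agents have $d_i\le d:=2v/n\le1/32$. Consider only these agents.

If $\tau_i\le1/(n+1)$, agent $i$ accepts the uniform lottery on the support of $\mathbf w$, because $U_i(\mathbf w)>0$. We are done if there are $n/4$ such agents.

Otherwise, at least $n/4$ of the agents have $\tau_i>1/(n+1)$. By (5) and Fact A.6, each accepts $\mathbf x_s$ with probability at least $1/8$ whenever
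$$1/\tau_i<s\le1/(8\tau_id).$$
This interval lies in $[1,n^2]$ and contains at least $\lfloor\log(1/(8d))\rfloor=\Omega(\log(n/v))$ powers of two. Averaging over the $O(\log n)$ values of $s$ shows that some $\mathbf x_s$ has $\Omega(n\log(n/v)/\log n)$ acceptances in expectation. $\square$
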